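# Sharp Limits for One-Sided Inference on a Logistic Treatment Effect without Outcome Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ojha and Narisetty (2024) obtain valid credible intervals for the log-odds ratio $\theta$ of a binary treatment. They assume a very sparse outcome model and a propensity score estimated at a nearly parametric rate. We determine how far these requirements can be relaxed for each endpoint.

Suppose that bounded pilot estimates come from independent data, and that the propensity pilot has a known root mean square error bound $\epsilon$. Inverting the variance-weighted score, with a bias allowance, then gives a lower confidence limit that is asymptotically valid for every $\theta$ and every outcome nuisance function. For bounded $\theta>0$ and outcome-pilot error $\rho$, its positive part falls short of $\theta$ by at most a constant times $\min\{\theta,\ n^{-1/2}+\epsilon^2/\theta+\theta\rho^2\}$, with high probability.

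Our lower bounds hold on diffuse designs, which include saturated logistic models with $d\gg n^2$ covariates. There this rate is optimal, and no informative upper limit exists even under randomization. When $n^{-1/2}+\epsilon=o(\theta)$, we also find the exact constant of the optimal median shortfall at correct pilots. For fixed $\theta>0$, a limit that is valid without outcome assumptions can match the lower credible limit at correct pilots if and only if $\epsilon=o(n^{-1/4})$. For $n^{-1/4}\ll\epsilon\ll1$, the unavoidable loss is $\epsilon^2/(4\tau)$, where $\tau$ is the average risk difference.

*Keywords:* confidence limit, minimax lower bound, non-collapsibility, orthogonal score, propensity score.

## 1 Introduction

### 1.1 A Motivating Example

Ojha and Narisetty (2024), hereafter ON, study the association between diabetes and chronic kidney disease in 208 patients, adjusting for 2252 features. Their conclusion is one-sided: the association is positive and strong. Their coverage guarantee requires that very few features affect the outcome, which is hard to check in such a sample.

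A small calculation suggests that a one-sided conclusion does not need this requirement. Write $\sigma(x)=1/(1+e^{-x})$. Let $U=\pm1$ be a fair coin that is omitted from the analysis, and let the log odds of treatment be $0.2U$. If the treatment has no effect, $U$ can create an unadjusted log-odds ratio arbitrarily close to $0.4$.

Now suppose the unadjusted risks are $\sigma(-1/2)$ and $\sigma(1/2)$, so that their log-odds ratio is $1$. Then the common log-odds ratio given $U$ exceeds $0.95$, however strongly $U$ affects the outcome. To see this, apply the first bound in (2.2) below with $\hat\pi=1/2$, $t=0.95$ and $\hat g=-t/2$. Averaged over $U$, its left side would be $0.0118$ and its right side is $0.0101$.

To confound, $U$ must predict the outcome, and an omitted predictor of the outcome attenuates an odds ratio. Confounding is linear in the strength of that prediction, while attenuation is quadratic. This paper finds the exact statistical consequences of that competition.

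### 1.2 Problem Formulation

We observe $n$ independent copies of $(Y,X,Z)$, with $Y$ and $X$ binary and
$$
P(Y=1\mid X,Z)=\sigma\{\theta X+g(Z)\},\qquad P(X=1\mid Z)=\pi(Z).\tag{1.1}
$$
ON take $g(Z)=Z^T\beta$ with $\beta\in\mathbb R^d$. Their Assumptions A3 and A4 require that $\beta$ be $s$-sparse, with $s^2\log(d\vee n)=o(\sqrt n)$, and that it be estimated at the corresponding rate. Their Assumption A5 requires the log odds of $\pi$ to be estimated with error $O(\sqrt{\log(d\vee n)/n})$ at every sample point.

We allow $g$ to be any measurable function. Fix $\alpha\in(0,1/2)$. A lower limit $L$ is *honest* over a class $\mathcal P_n$ if
$$
\limsup_n\ \sup_{P\in\mathcal P_n}P\{L>\theta(P)\}\le\alpha .
$$
Honest upper limits are defined in the same way. We call $\theta-L$ the *shortfall*, and ask how small it can be when honesty is required for all $g$. We treat positive effects. Negative effects follow on replacing $Y$ by $1-Y$, which exchanges the two endpoints.

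### 1.3 Connections to Causal Inference

If $Z$ contains all confounders, $\theta$ is a causal conditional log-odds ratio. Our limits use $Z$ only through the pilot estimates, so $Z$ may have unobserved components. The propensity error then includes hidden bias, and the results become a sensitivity analysis that places no bound on the association between confounder and outcome.

The coverage proof also works separately at each value of $Z$. If the log-odds ratio varies with $Z$, our limits therefore remain honest for its essential supremum.

### 1.4 Literature Review

Two-sided inference in sparse logistic regression was developed by Belloni et al. (2016) and Cai et al. (2023), under conditions of the type $s\log d=o(\sqrt n)$. Doubly robust methods (Tchetgen Tchetgen et al., 2010; Tan, 2019; Liu et al., 2021) use the law of $X$ given $Y=0$ and $Z$. Unlike $\pi$, that law is unknown even in a randomized trial.

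With the propensity score as nuisance, the remainder of an orthogonal score contains a product of errors and a squared outcome error. The latter persists when the propensity is correct (Ge and Díaz, 2026). For an average log-odds difference, Jin and Syrgkanis (2025) show that terms of both kinds are unavoidable in two-sided estimation. They use the fixed-pilot framework of Balakrishnan et al. (2023), which we also adopt. Bounds of this form give no consistency when the outcome pilot is inconsistent.

Several of our ingredients are known.

- Attenuation of odds ratios in the absence of confounding is classical (Gail et al., 1984; Neuhaus and Jewell, 1993). Turner and Grünwald (2023) use the related convexity of one-sided odds-ratio hypotheses in $2\times2$ tables.
- Donoho (1988) studies functionals that admit only one-sided inference. Zhang and Janson (2020) and Dorn et al. (2025) obtain one-sided validity under a wrong outcome model for other targets.
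- Our lower bounds use random perturbations on small cells, as in Robins et al. (2009). The balance of bias and variance follows the modulus argument of Donoho (1994) and Armstrong and Kolesár (2018).

To our knowledge, the new point is that attenuation absorbs the error in the propensity score, together with the resulting optimal rate and constant.

### 1.5 Our Contributions

First, under the pilot conditions A1 and A2 of Section 3, we construct a lower limit that is honest with no assumption on $g$. For a fixed positive effect, it agrees to first order with ON's lower credible limit when both pilot errors are $o(n^{-1/4})$. A product-of-errors bound would demand propensity error $o(n^{-1/2})$ for validity under arbitrary $g$.

Second, on diffuse designs (A4), we prove matching lower bounds. They give the optimal rate for every bounded positive effect, and the exact constant at correct pilots when the effect dominates $n^{-1/2}+\epsilon$. They show that the exponent $1/4$ cannot be lowered and that the upper endpoint cannot be freed from outcome assumptions.

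Section 2 constructs the limit, and Section 3 states the results. Section 4 extends the coverage result to bounded doses. Section 5 concludes, and Appendix A contains the proofs.

## 2 Variance-Weighted Scores for One-Sided Inference

### 2.1 Notations

We write $\mathbb P_n$ for the sample mean, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $L^+=\max(L,0)$. Let $\hat g$ and $\hat\pi$ be pilot estimates of $g$ and $\pi$, and put
$$
A=\frac{\pi}{\hat\pi},\qquad B=\frac{1-\pi}{1-\hat\pi},\qquad \zeta=2(\sqrt A-\sqrt B).
$$
To first order, $\zeta$ is the log-odds error that appears in ON's A5. We have
$$
A-B=\frac{\pi-\hat\pi}{\hat\pi(1-\hat\pi)},\qquad 1\le\sqrt A+\sqrt B\le\{\hat\pi(1-\hat\pi)\}^{-1/2}.\tag{2.1}
$$
Thus $|\zeta|$ is comparable to $|\pi-\hat\pi|$ when $\hat\pi$ is bounded away from $0$ and $1$.

For a candidate value $t\ge0$ and $x\in\{0,1\}$, let $m_x=\sigma(tx+\hat g)$ and $w_x=m_x(1-m_x)$. Define
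$$
q_t=\sqrt{w_0w_1},\qquad \Delta_t=m_1-m_0=2\sinh(t/2)\,q_t,
$$
$$
h_t=\frac{\hat\pi w_1}{\hat\pi w_1+(1-\hat\pi)w_0},\qquad
\iota_t=\frac{\hat\pi(1-\hat\pi)w_0w_1}{\hat\pi w_1+(1-\hat\pi)w_0},\qquad k_t=\frac{\iota_t}{q_t}.
$$
Here $h_t$ is ON's variance-weighted projection evaluated at $t$, and $\iota_t$ is the conditional information. The inequality of arithmetic and geometric means gives $k_t\le1/4$.

### 2.2 Formulation of the Proposed Limit

**The sign of the bias.** ON's score factorizes as $(X-h_t)(Y-m_X)=k_t\varphi_t$, where
$$
\varphi_t=q_t\left\{\frac{X(Y-m_1)}{\hat\pi w_1}-\frac{(1-X)(Y-m_0)}{(1-\hat\pi)w_0}\right\}.
$$
Lemma 1 shows that, for $t\ge0$, every $\theta\le t$ and every $g$,
$$
E(\varphi_t\mid Z)\le\min\left\{\frac{\zeta^2}{8\sinh(t/2)},\ \frac{e^{t/2}|\zeta|}{2\sqrt{\hat\pi(1-\hat\pi)}}\right\}.\tag{2.2}
$$
The first bound is omitted at $t=0$. It is quadratic in the propensity error, and neither bound involves the outcome error.

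**Capped weights.** For $\lambda\in[0,1/4]$, let
$$
\omega_t=\min(1,k_t/\lambda),\qquad \psi_t=\omega_t\varphi_t,
$$
with $\omega_t=1$ when $\lambda=0$. The choice $\lambda=1/4$ gives four times ON's score. Smaller values of $\lambda$ trade variance for protection against confounding.

**The limit.** With $\epsilon$, $\eta$ and $M$ as in Section 3.2, define for $t\in[0,M+1]$
$$
b_t=\min\left\{\frac{\epsilon^2}{8\sinh(t/2)},\ \frac{e^{t/2}\epsilon}{2\sqrt\eta}\right\},\qquad
S_n(t)=\mathbb P_n\psi_t-b_t-z_\alpha\sqrt{\mathbb P_n\psi_t^2/n}.
$$
If $S_n(0)\le0$, set $L_\lambda=-\infty$. Otherwise set
$$
\boxed{\,L_\lambda=\inf\{t\in[0,M+1]:S_n(t)\le0\}\,}
$$
with $L_\lambda=M+1$ if the set is empty. This is a confidence limit obtained by test inversion, and the projection is recomputed at each $t$.

## 3 Theoretical Guarantees

### 3.1 Notations and Definitions

The law $Q$ of $Z$, the pilots, and $\theta_0,\epsilon,\rho,\lambda$ may all depend on $n$. Constants $c,C,K_0$ depend only on $M,\eta,\alpha$. For $\theta_0>0$, symbols without the subscript $t$ are evaluated at $t=\theta_0$. Put
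$$
I=E\iota,\quad \tau=E\Delta,\quad J_\lambda=E(\omega q),\quad V_\lambda=E(\omega^2q^2/\iota),\quad \bar b=\frac{\epsilon^2}{8\sinh(\theta_0/2)},
$$
$$
r_n=\frac1{\sqrt n}+\frac{\epsilon^2}{\theta_0},\qquad
R_n(\lambda)=\frac{\bar b+z_\alpha\sqrt{V_\lambda/n}}{J_\lambda},\qquad
R_n=\min_{0\le\lambda\le1/4}R_n(\lambda).
$$
Under A1 and for $\theta_0\le M$, we have $R_n(\lambda)\asymp r_n$. Since $J_\lambda\le Eq$ and $J_\lambda^2\le V_\lambda I$,
$$
R_n\ge\frac{\epsilon^2}{4\tau}+\frac{z_\alpha}{\sqrt{nI}}.\tag{3.1}
$$
The ratio of the two sides tends to one when either term dominates: take $\lambda=0$ for the first and $\lambda=1/4$ for the second.

The *oracle limit* is
$$
L^{\rm or}=\theta_0+\frac{\mathbb P_n\psi^{\rm or}}{I^{\rm or}}-\frac{z_\alpha}{\sqrt{nI^{\rm or}}}.
$$
Here $\psi^{\rm or}$ is ON's score at the true $(\theta_0,g,\pi)$, and $I^{\rm or}=E(\psi^{\rm or})^2$. This is the first-order form of the lower credible limit given by their Theorem 1.

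### 3.2 Assumptions and Regularity Conditions

- **A1** *(Pilots).* The pilots are fixed functions with $|\hat g|\le M$ and $\hat\pi(1-\hat\pi)\ge\eta>0$.
- **A2** *(Propensity error).* $E\zeta^2\le\epsilon^2$ for a known $\epsilon$.
- **A3** *(Outcome error; not needed for coverage).* $\theta=\theta_0\in(0,M]$ and $E(g-\hat g)^2\le\rho^2$.
- **A4** *(Diffuse design; needed only for lower bounds).* The covariate space has a finite partition into cells $\mathcal C$ with $n^2\sum_{\mathcal C}Q(\mathcal C)^2\to0$.

Let $\mathcal P_n$ be the class of all $(\theta,g,\pi)$ satisfying A2, and $\mathcal P_n(\theta_0,\rho)$ the subclass also satisfying A3. Let $P_0$ be the law with parameters $(\theta_0,\hat g,\hat\pi)$, under which both pilots are correct.

Assumption A1 covers truncated estimates or posterior draws from independent data, by conditioning on those data. ON instead reuse one sample. Assumption A2 is a mean square analogue of their A5. It restricts neither the form of $\pi$ nor that of $g$. The procedure does not know $\rho$.

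Assumption A4 holds for every atomless $Q$. It also holds within ON's linear model. Let $Z$ list all $d=2^p$ products of $p$ independent random signs, with $d/n^2\to\infty$. These covariates are bounded and orthonormal, and every function of $Z$ has the form $Z^T\beta$. The law $P_0$ may then be sparse, while $\mathcal P_n$ contains every $\beta\in\mathbb R^d$.

### 3.3 Main Results

**Theorem 1 (Coverage).** *Under A1, $L_\lambda$ is honest over $\mathcal P_n$, for any sequences $Q$, $\epsilon$ and $\lambda$.*

**Theorem 2 (Accuracy).** *Assume A1–A3.*

*(a) For every $n$ and $K\ge K_0$,*
$$
P\left\{\theta_0-L_\lambda^+>K\min(\theta_0,\ r_n+\theta_0\rho^2)\right\}\le C/K .
$$

*(b) If $r_n=o(\theta_0)$ and $\theta_0\rho^2=o(r_n)$, then*
$$
\theta_0-L_\lambda=R_n(\lambda)-\frac{(\mathbb P_n-P)\psi_{\theta_0}}{J_\lambda}+o_P(r_n),
$$
*and $\sqrt{n/V_\lambda}\,(\mathbb P_n-P)\psi_{\theta_0}$ converges in law to $N(0,1)$.*

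By part (b), the median shortfall is $R_n(\lambda)\{1+o(1)\}$. The next theorem applies to every procedure, including those that know $Q$.

**Theorem 3 (Lower Bounds).** *Assume A1 and A4, and let $0<\theta_0\le M$. Let $L$ be any lower limit that is honest over $\mathcal P_n$.*

*(a) If $r_n=o(\theta_0)$, then for every $\kappa\in(0,1)$,*
$$
\limsup_n P_0\{\theta_0-L<(1-\kappa)R_n\}\le\Phi(-\kappa z_\alpha)<\tfrac12 .
$$

*(b) For any sequences $\epsilon,\rho\ge0$,*
$$
\liminf_n\ \sup_{P\in\mathcal P_n(\theta_0,\rho)}P\left\{\theta_0-L^+\ge c\min(\theta_0,\ r_n+\theta_0\rho^2)\right\}\ge\tfrac12 .
$$

*(c) If an upper limit $U$ is honest over all laws with $\pi=\hat\pi$, then $\limsup_nP_0(U<\infty)\le\alpha$.*

Thus, when $r_n=o(\theta_0)$, the optimal median shortfall at $P_0$ is $R_n\{1+o(1)\}$. This loss occurs although both pilots are correct, so no honest procedure can adapt to a propensity error smaller than $\epsilon$. The minimizing $\lambda$ depends in general on $\theta_0$ and $Q$, but not in the two regimes below.

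Part (c) and the term $\theta_0\rho^2$ are quantitative forms of non-collapsibility. The term $\epsilon^2/\theta_0$ and its constant describe the competition between attenuation and confounding.

**Corollary 1.** *Assume A1 and fix $\theta_0\in(0,M]$.*

*(i) Under A2 and A3 with $\epsilon+\rho=o(n^{-1/4})$, we have $L_{1/4}=L^{\rm or}+o_P(n^{-1/2})$.*

*(ii) Under A4, if $n^{1/4}\epsilon$ does not tend to zero, no limit that is honest over $\mathcal P_n$ equals $L^{\rm or}+o_P(n^{-1/2})$ under $P_0$.*

*(iii) Under A2 and A3 with $n^{-1/4}\ll\epsilon\ll1$ and $\rho=o(\epsilon)$,*
$$
\theta_0-L_0=\frac{\epsilon^2}{4\tau}\{1+o_P(1)\}.
$$
*Under A4, no honest limit has an asymptotically smaller median shortfall at $P_0$.*

For example, suppose the pilots attain the usual sparse rates $\epsilon^2\asymp s_\pi\log d/n$ and $\rho^2\asymp s\log d/n$, where $s_\pi$ is the sparsity of a logistic propensity model. Then $L_{1/4}$ matches the oracle when $(s+s_\pi)\log d=o(\sqrt n)$. If the outcome model turns out to be dense, it keeps its coverage.

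## 4 Extension to Ordinal and Continuous Treatments

ON also define the projection for a general treatment. The coverage result extends to that setting; we make no optimality claim there.

Let $X\in[0,1]$ follow the outcome model in (1.1). Let $\hat\Pi$ be a pilot for the conditional law of $X$ given $Z$, with variance at least $\eta$. Let $D(Z)$ be its total variation distance from the true conditional law. With $w(x)=\sigma'(tx+\hat g)$, redefine
$$
h_t=\frac{\int xw\,d\hat\Pi}{\int w\,d\hat\Pi},\qquad \psi_t=(X-h_t)\{Y-\sigma(tX+\hat g)\}.
$$

**Proposition 1.** *Let $|\hat g|\le M$ and $w_*=\sigma'(2M+1)$. For $t\in[0,M+1]$, every $\theta\le t$ and every $g$,*
$$
E(\psi_t\mid Z)\le\min\{2D,\ D^2/(\eta w_*^2t)\}.
$$
*If $\epsilon\le\eta/2$, the limit of Section 2.2 with this score and $b_t=\min\{2\epsilon,\epsilon^2/(\eta w_*^2t)\}$ is honest over all laws with $ED^2\le\epsilon^2$.*

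## 5 Conclusion

For a binary treatment with a fixed positive effect, the two endpoints of ON's interval need different assumptions. The lower endpoint can be made valid without any condition on the outcome nuisance, at no first-order cost when both pilot errors are $o(n^{-1/4})$. On diffuse designs the propensity rate is necessary, and the upper endpoint cannot be freed from outcome assumptions.

Our procedure needs independent pilots and a known error bound $\epsilon$. The lower bounds treat that bound as the only information about $\pi$. Additional structure, such as exact sparsity of the propensity model, may permit a better dependence on small $\theta$.

## Appendix A: Technical Lemmas and Proofs

### A.1 Additional Notations and Definitions

Under A1, the quantities $w_x,q_t,\iota_t,k_t,\omega_t$ and $|\psi_t|$ lie in $[c,C]$, uniformly in $t\in[0,M+1]$ and $\lambda$. Since $\log\omega_t=\min(0,\log k_t-\log\lambda)$, the score $\psi_t$ is $C$-Lipschitz in $t$, uniformly in $\lambda$. We use the identity
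$$
\sigma(a+u)-\sigma(a)=\frac{\sigma'(a)\,y}{1+\sigma(a)\,y},\qquad y=e^u-1.\tag{A.1}
$$
At a fixed value of $Z$, the *table* $T(\theta,g,\pi)$ is the conditional law of $(X,Y)$ under (1.1).

### A.2 Auxiliary Lemmas

**Lemma 1 (One-sided bias).** *Inequality (2.2) holds. Hence A1 and A2 give $P\psi_t\le b_t$ whenever $t\ge\max(\theta,0)$.*

*Proof.* Put $a_x=\{\sigma(tx+g)-m_x\}/w_x$. Then
$$
E(\varphi_t\mid Z)=q_t(Aa_1-Ba_0)+\frac{q_tA}{w_1}\{\sigma(\theta+g)-\sigma(t+g)\}.\tag{A.2}
$$
The last term is nonpositive for $\theta\le t$. By (A.1), $a_x=y/(1+m_xy)$ with $y=e^{g-\hat g}-1$. Therefore
$$
a_0-a_1=\Delta_ta_0a_1\ge0.\tag{A.3}
$$
Let $v=(1+m_1y)/(1+m_0y)>0$. Then $\Delta_ta_0=v-1$ and $\Delta_ta_1=1-1/v$, so
$$
\Delta_t(Aa_1-Ba_0)=A+B-(A/v+Bv)\le(\sqrt A-\sqrt B)^2=\zeta^2/4 .
$$
Since $\Delta_t=2\sinh(t/2)q_t$, this proves the first bound.

By (A.3), we also have $Aa_1-Ba_0\le(A-B)a_0\le|A-B|/w_0$. The second bound follows from (2.1) and $q_t/w_0=\sqrt{w_1/w_0}\le e^{t/2}$. Both bounds are nonnegative and $0<\omega_t\le1$, which gives the last claim. ∎

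**Lemma 2 (Drift and fluctuations).** *Under A1–A3, the following hold for $t\in[0,M+1]$.*

*(i) $|P\psi_t-(\theta_0-t)J(t)|\le C(\epsilon\rho+t\rho^2)$, where $J(t)\ge c-C(\epsilon+\rho)$ and $|J(t)-J_\lambda|\le C(|t-\theta_0|+\epsilon+\rho)$.*

*(ii) $|P\psi_t^2-V_\lambda|\le C(|t-\theta_0|+\epsilon+\rho)$.*

*(iii) For any interval $\mathcal T\subset[0,M+1]$ containing $\theta_0$,*
$$
E\sup_{t\in\mathcal T}|(\mathbb P_n-P)(\psi_t-\psi_{\theta_0})|\le C|\mathcal T|/\sqrt n .
$$

*Proof.* (i) By (A.3), $Aa_1-Ba_0=(A-B)a_0-A\Delta_ta_0a_1$. We have $|a_x|\le C|g-\hat g|$, $|A-B|\le C|\zeta|$, $A\le C$ and $\Delta_t\le t/4$. The first term of (A.2) therefore contributes at most $C(\epsilon\rho+t\rho^2)$ in absolute value. The second contributes $(\theta_0-t)J(t)$, where
$$
J(t)=E\left[\frac{\omega_tq_tA}{w_1}\int_0^1\sigma'\{t+u(\theta_0-t)+g\}\,du\right].
$$
Replacing $A$ by $1$ and $g$ by $\hat g$ changes this by at most $C(\epsilon+\rho)$, because $|A-1|\le|A-B|$. The resulting expression is at least $c$, is Lipschitz in $t$, and equals $J_\lambda$ at $t=\theta_0$.

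(ii) Under $P_0$, we have $E(\varphi_{\theta_0}^2\mid Z)=q^2/\iota$. The tables of $P$ and $P_0$ differ in total variation by at most $|\pi-\hat\pi|+|g-\hat g|$. The claim follows because $\psi_t$ is bounded and Lipschitz in $t$.

(iii) Write $\psi_t-\psi_{\theta_0}=\int_{\theta_0}^t\dot\psi_u\,du$ with $|\dot\psi_u|\le C$. The supremum is at most $\int_{\mathcal T}|(\mathbb P_n-P)\dot\psi_u|\,du$, and the integrand has mean at most $C/\sqrt n$. ∎

**Lemma 3 (Mixing over cells).** *Assume A4. Suppose that, at each $z$, the table of a law $P_1$ is an average of two tables $T(\theta,g_\pm(z),\pi_\pm(z))$, with a common $\theta$ and measurable weights. Then some mixture of laws $P^n$ is within total variation $\binom n2\sum_{\mathcal C}Q(\mathcal C)^2=o(1)$ of $P_1^n$. Each component $P$ has effect $\theta$ and uses one of the two tables at each $z$.*

*Proof.* Draw an independent uniform variable for each cell. Use the first table at $z$ if the variable of its cell is at most the weight of that table, and the second otherwise. Given $Z_1,\dots,Z_n$ in distinct cells, the pairs $(X_i,Y_i)$ are independent under the mixture and have the averaged tables. Two observations share a cell with probability at most $\binom n2\sum Q(\mathcal C)^2$. ∎

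**Lemma 4 (Splitting a table).** *Let $\hat\pi(1-\hat\pi)\ge\eta$, $|g_1|\le M+1$ and $\theta>0$. Put $p_0=\sigma(g_1)$ and $p_1=\sigma(\theta+\nu+g_1)$. There is a constant $c_1>0$ such that, in each case below, $T(\theta+\nu,g_1,\hat\pi)$ is an average of two tables $T(\theta,g,\pi)$ with the stated property.*

*(a) If $\theta\le M$ and $0\le\nu\le c_1\theta$, both tables have the same $\zeta^2$, and*
$$
\zeta^2\le\frac{4\nu(p_1-p_0)}{1-\nu/2}\le4\nu\theta .
$$

*(b) If $\theta\le M$ and $-c_1\theta\le\nu\le0$, both have $\pi=\hat\pi$ and $|g-g_1|\le C\sqrt{|\nu|/\theta}$.*

*(c) If $-\theta<\nu<0$, both have $\pi=\hat\pi$.*

*Proof.* Let $\mathsf E$ denote the average over the two tables. We need
$$
\mathsf E\pi=\hat\pi,\qquad \mathsf E\{B\sigma(g)\}=p_0,\qquad \mathsf E\{A\sigma(\theta+g)\}=p_1 .
$$
The first condition says that $\mathsf EA=\mathsf EB=1$.

Put $\Lambda=e^\theta$ and parametrize $g$ by $v=1+(\Lambda-1)\sigma(g)\in(1,\Lambda)$. Then $1/v=1-(1-1/\Lambda)\sigma(\theta+g)$. Given the first condition, the other two become
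$$
\mathsf E(Bv)=\bar v,\qquad \mathsf E(A/v)=\chi^2/\bar v,\tag{A.4}
$$
where $\bar v=1+(\Lambda-1)p_0$ and
$$
\chi^2=\bar v\,(1-p_1+p_1/\Lambda)=1-p_1(1-p_0)(1-e^{-\theta})(1-e^{-\nu}).
$$
For $\theta\le M$, we have $\bar v\le e^M$, and $\bar v$ is at distance at least $c\theta$ from both $1$ and $\Lambda$. We take $c_1\le\min(1/2,1/M)$, and smaller where needed below.

(a) Since $p_1-p_0=p_1(1-p_0)(1-e^{-\theta-\nu})$, we have $0\le1-\chi^2\le\nu(p_1-p_0)$. In particular $\chi\ge1-\nu$. Define $\zeta_*\ge0$ by
$$
\zeta_*^2=8(1-\chi)=\frac{8(1-\chi^2)}{1+\chi}.
$$
It satisfies the stated bounds, because $p_1-p_0\le\theta/2$ and $\nu\le1$.

As a function of $\pi$, $\zeta$ is continuous and increasing, vanishes at $\hat\pi$, and has range containing $[-2,2]$. Choose $\pi_\pm$ with $\zeta=\pm\zeta_*$, and choose weights with $\mathsf E\pi=\hat\pi$. Then
$$
\mathsf E\sqrt{AB}=1-\tfrac12\mathsf E(\sqrt A-\sqrt B)^2=1-\zeta_*^2/8=\chi .
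$$
The choice $v=\bar v\chi^{-1}\sqrt{A/B}$ therefore solves (A.4).

It remains to check that $v\in(1,\Lambda)$. The number $1$ lies between $\sqrt A$ and $\sqrt B$, so both are within $\zeta_*/2$ of $1$. Hence $|v-\bar v|\le C\zeta_*\le C\sqrt{c_1}\,\theta$, which suffices for small $c_1$.

(b) Now $1\le\chi^2\le1+2\theta|\nu|$. Take $A=B=1$ and $v=\bar v(1\pm\sqrt{1-\chi^{-2}})$, with equal weights. This solves (A.4), and $|v-\bar v|\le C\sqrt{\theta|\nu|}$. For small $c_1$, the values are admissible and
$$
|\sigma(g)-p_0|=\frac{|v-\bar v|}{\Lambda-1}\le C\sqrt{|\nu|/\theta}.
$$
For small $c_1$ this keeps $\sigma(g)$ away from $0$ and $1$, so the same bound holds for $|g-g_1|$ with a larger $C$.

(c) The function $g\mapsto\sigma(\theta+g)-\sigma(g)$ is strictly unimodal and vanishes at $\pm\infty$. At $g_1$ it exceeds $p_1-p_0>0$. It therefore equals $p_1-p_0$ at two points $g_-<g_1<g_+$. Choose weights with $\mathsf E\sigma(g)=p_0$. Then $\mathsf E\sigma(\theta+g)=p_1$. ∎

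These constructions are measurable in their inputs, so they can be used in Lemma 3.

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** If $\theta\ge M+1$, then $L_\lambda\le\theta$ always. Otherwise put $t=\max(\theta,0)$. The event $L_\lambda>\theta$ implies $S_n(t)>0$. By Lemma 1, this implies
$$
\sqrt n(\mathbb P_n-P)\psi_t>z_\alpha\sqrt{\mathbb P_n\psi_t^2}.
$$
Take any sequence of laws in $\mathcal P_n$. Pass to a subsequence along which $P\psi_t^2\to v\ge c^2$ and $\operatorname{Var}\psi_t\to v'\le v$. The scores are uniformly bounded, so the left side converges in law to $N(0,v')$, and the right side converges in probability to $z_\alpha\sqrt v>0$. The limiting probability is at most $\alpha$. ∎

**Proof of Theorem 2.** (a) Put $\bar r=r_n+\theta_0\rho^2$. If $K\bar r\ge\theta_0$, the event is empty. Otherwise $\rho^2<1/K$ and $\epsilon<\theta_0/\sqrt K$. Also $\epsilon\rho\le(\epsilon^2/\theta_0+\theta_0\rho^2)/2\le\bar r$. For large $K_0$, Lemma 2(i) then gives
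$$
P\psi_t\ge c(\theta_0-t)-C\bar r\qquad(0\le t\le\theta_0).
$$
If $t\ge\theta_0/2$, then $b_t\le C\bar r$. If $t<\theta_0/2$, then $b_t\le C\epsilon\le2C(\theta_0-t)/\sqrt K$. The last term of $S_n(t)$ is at most $C\bar r$ in absolute value. Hence, for large $K_0$ and all $t\in[0,\theta_0-K\bar r]$,
$$
S_n(t)\ge\tfrac12cK\bar r-\sup_u|(\mathbb P_n-P)\psi_u| .
$$
By Lemma 2(iii) and boundedness of $\psi_{\theta_0}$, the supremum has mean at most $C/\sqrt n\le C\bar r$. Markov's inequality gives
$$
P\{S_n>0\text{ on }[0,\theta_0-K\bar r]\}\ge1-C/K,\tag{A.5}
$$
which proves (a).

(b) The hypotheses imply $\rho\to0$, $\epsilon/\theta_0\to0$ and $\epsilon\rho=o(r_n)$. Fix $K$. Uniformly over $|t-\theta_0|\le2Kr_n$, we have $t/\theta_0\to1$, and so $b_t=\bar b\{1+o(1)\}$. Lemma 2 gives, uniformly over the same range,
$$
S_n(t)=(\mathbb P_n-P)\psi_{\theta_0}+(\theta_0-t)J_\lambda-\bar b-z_\alpha\sqrt{V_\lambda/n}+o_P(r_n).
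$$
The leading part is linear in $t$, with slope at most $-c$. Its root $t^\dagger$ satisfies $t^\dagger=\theta_0+O_P(r_n)$.

Combine this expansion with (A.5), where now $\bar r\le2r_n$ eventually, and let $K\to\infty$. For every $\kappa>0$, with probability tending to one, $S_n>0$ on $[0,t^\dagger-\kappa r_n]$ and $S_n(t^\dagger+\kappa r_n)<0$. Thus $L_\lambda=t^\dagger+o_P(r_n)$, which is the stated expansion.

Finally, $\psi_{\theta_0}$ is bounded and has variance $V_\lambda+o(1)$ by Lemma 2. The central limit theorem completes the proof. ∎

**Proof of Theorem 3(a).** We shift the effect by about $R_n$. Part of the shift is concealed by confounding, and the rest by sampling noise.

*Step 1: dividing the shift.* Put $\delta=R_n$ and
$$
\nu_\lambda(Z)=\delta\,(1-\lambda/k)_+ .
$$
The map $\lambda\mapsto E(q\nu_\lambda)$ is continuous. It vanishes at $\lambda=1/4$, and at $\lambda=0$ it equals $\delta Eq$, which exceeds $\bar b$ by (3.1). Choose $\lambda\in(0,1/4]$ with $E(q\nu_\lambda)=\bar b$, and use the weights $\omega$ for this $\lambda$.

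We have $\delta-\nu_\lambda=\delta\lambda\omega q/\iota$. Also $\omega=1$ wherever $\nu_\lambda>0$. Consequently
$$
\delta J_\lambda-\bar b=E\{\omega q(\delta-\nu_\lambda)\}=\delta\lambda V_\lambda .
$$
Since $\delta\le R_n(\lambda)$, the left side is at most $z_\alpha\sqrt{V_\lambda/n}$. Therefore
$$
E\{\iota(\delta-\nu_\lambda)^2\}=\delta^2\lambda^2V_\lambda\le z_\alpha^2/n,\qquad 0\le\delta-\nu_\lambda\le C/\sqrt n.\tag{A.6}
$$
Set
$$
\theta=\theta_0-(1-\kappa)\delta,\qquad \nu=(1-\kappa)\nu_\lambda,\qquad \xi=(1-\kappa)(\delta-\nu_\lambda).
$$
Let $P_1$ have propensity $\hat\pi$ and linear predictor $\theta_0X+\hat g-\xi(Z)(X-h)$. Its table at $z$ is $T(\theta+\nu,\ \hat g+\xi h,\ \hat\pi)$.

*Step 2: $P_1$ is nearly a mixture of laws with effect $\theta$.* Since $\delta=o(\theta_0)$, Lemma 4(a) applies at every $z$ for large $n$. The risk difference under $P_1$ is $\Delta\{1+o(1)\}$, uniformly in $z$. Every law built from the two resulting tables therefore satisfies
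$$
E\zeta^2\le\{4+o(1)\}E(\nu\Delta)=\{1+o(1)\}(1-\kappa)\,8\sinh(\theta_0/2)\,\bar b\le\epsilon^2
$$
for large $n$. These laws belong to $\mathcal P_n$ and have effect $\theta$. Honesty and Lemma 3 give $P_1(L>\theta)\le\alpha+o(1)$.

*Step 3: testing $P_1$ against $P_0$.* Since $\sup|\xi|\le C/\sqrt n$, Taylor expansion gives
$$
\log\frac{dP_1^n}{dP_0^n}=-n\mathbb P_n\{\xi(X-h)(Y-m_X)\}-\frac n2\mathbb P_n\{\xi^2(X-h)^2w_X\}+O(n^{-1/2}).
$$
Under $P_0$, we have $E\{(X-h)^2w_X\mid Z\}=\iota$. Pass to a subsequence along which $nE(\iota\xi^2)\to\upsilon^2$. By (A.6), $\upsilon\le(1-\kappa)z_\alpha$.

The log likelihood ratio converges in law under $P_0$ to $N(-\upsilon^2/2,\upsilon^2)$. The Neyman–Pearson lemma, applied to the test $\{L>\theta\}$, yields
$$
\limsup P_0(L>\theta)\le\Phi(\upsilon-z_\alpha)\le\Phi(-\kappa z_\alpha).
$$
Every subsequence has a further subsequence of this kind, which proves the claim. ∎

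**Proof of Theorem 3(b).** For each of three values of $\delta$, we find a law in $\mathcal P_n(\theta_0,\rho)$ under which $L\le\theta_0-\delta$ with probability at least $1/2-o(1)$. On that event $\theta_0-L^+\ge\min(\theta_0,\delta)$. Using the largest of the three values for each $n$ proves the claim. Let $P_\delta$ have parameters $(\theta_0-\delta,\hat g,\hat\pi)$.

*Sampling error.* Take $\delta=(2-4\alpha)/\sqrt n$. The Kullback–Leibler divergence between $P_0^n$ and $P_\delta^n$ is at most $n\delta^2/8$. By Pinsker's inequality, their total variation distance is at most $1/2-\alpha$. Honesty at $P_\delta$ gives the claim at $P_0$.

*Confounding.* Take $\delta=c\min(\theta_0,\epsilon^2/\theta_0)$ with $c$ small. Apply Lemma 4(a) with $\theta=\theta_0-\delta$, $\nu=\delta$ and $g_1=\hat g$. Then $\zeta^2\le4\delta\theta_0\le\epsilon^2$ at every $z$. Lemma 3 and honesty give
$$
P_0(L>\theta_0-\delta)\le\alpha+o(1).\tag{A.7}
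$$

*Attenuation.* Take $\delta=c\,\theta_0\min(1,\rho^2)$ with $c$ small. Apply Lemma 4(b) with $\theta=\theta_0$, $\nu=-\delta$ and $g_1=\hat g$. By Lemma 3, $P_\delta^n$ is within $o(1)$ of a mixture of laws with effect $\theta_0$, $\pi=\hat\pi$ and $|g-\hat g|\le\rho$. Honesty gives $P_\delta(L\le\theta_0-\delta)\ge1-\alpha-o(1)$. The same bound then holds for some component of the mixture. ∎

**Proof of Theorem 3(c).** For any $\theta>\theta_0$, apply Lemma 4(c) with $\nu=\theta_0-\theta$ and $g_1=\hat g$. Lemma 3 and honesty give $P_0(U<\theta)\le\alpha+o(1)$, where the $o(1)$ term does not depend on $\theta$. Let $\theta\to\infty$ for each $n$. ∎

**Proof of Corollary 1.** (i) For $\lambda=1/4$, we have $J_\lambda=4I$ and $V_\lambda=16I$. Also $\bar b=o(n^{-1/2})$. For $|\theta_0|\le M$, ON's score is a Lipschitz function of $(g,\pi)\in\mathbb R\times[0,1]$. Hence
$$
E(\psi_{\theta_0}/4-\psi^{\rm or})^2\le C(\epsilon^2+\rho^2).
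$$
Since $P\psi^{\rm or}=0$, it follows that $(\mathbb P_n-P)\psi_{\theta_0}=4\mathbb P_n\psi^{\rm or}+o_P(n^{-1/2})$ and $I^{\rm or}=I+o(1)$. Apply Theorem 2(b).

(ii) Along a subsequence, the value $\delta$ in (A.7) is at least $u/\sqrt n$ for some fixed $u>0$. Thus $P_0(L>\theta_0-u/\sqrt n)\le\alpha+o(1)$ there. If $L=L^{\rm or}+o_P(n^{-1/2})$, this probability would be $\Phi(u\sqrt I-z_\alpha)+o(1)$. That is bounded away from $\alpha$ from above, because $I\ge c$.

(iii) Here $n^{-1/2}=o(\epsilon^2)$, so both $R_n(0)$ and $R_n$ are asymptotic to $\bar b/Eq=\epsilon^2/(4\tau)$. Apply Theorems 2(b) and 3(a). ∎

**Proof of Proposition 1.** Fix $Z$ and put $g'=g-(t-\theta)h_t$. Since
$$
(\theta x+g)-(tx+g')=-(t-\theta)(x-h_t),
$$
we have $(x-h_t)\{\sigma(\theta x+g)-\sigma(tx+g')\}\le0$ for every $x$. It therefore suffices to treat $\theta=t$.

Put $m(x)=\sigma(tx+\hat g)$ and $a=2\tanh\{(g-\hat g)/2\}\in(-2,2)$. By (A.1),
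$$
\sigma(tx+g)-m(x)=w(x)F(x),\qquad F(x)=\frac{a}{1+\{m(x)-1/2\}a}.
$$
The denominator lies between $2\min(m,1-m)$ and $2$. Hence $|F|\ge|a|/2$ and $|wF|\le|a|/2$. Also $F'=-twF^2$.

By the definition of $h_t$, $\int(x-h_t)w\,d\hat\Pi=0$. The mean value theorem then gives
$$
\int(x-h_t)wF\,d\hat\Pi=\int(x-h_t)w\,\{F(x)-F(h_t)\}\,d\hat\Pi\le-\tfrac14t\eta w_*^2a^2 .
$$
Replacing $\hat\Pi$ by the true conditional law adds at most $D|a|$. Maximizing $D|a|-t\eta w_*^2a^2/4$ over $|a|\le2$ proves the inequality.

Finally, $E(X-h_t)^2\ge\eta-ED\ge\eta/2$ and $|Y-m(X)|\ge c$. Thus $P\psi_t^2$ is bounded away from zero. Since $|\psi_t|\le1$, the proof of Theorem 1 applies unchanged. ∎
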